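\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\G}{\mathbf G}
\newcommand{\bO}{\partial\Omega}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ex}{\operatorname{ex}}

\title{One input and one output with random boundary profiles identify\\ a smooth simple medium in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
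We consider the linear wave and heat equations on a smooth bounded domain in $\R^d$, $d\ge2$, with an unknown principal coefficient $\theta(x)$ and an unknown reaction coefficient $\lambda(x)$. The input is one scalar which multiplies a fixed boundary flux profile, and the output is one weighted boundary average of the state. We assume that the coefficients are sufficiently smooth and that the travel-time metric of $\theta$ is simple. The flux profile and the weight, which may coincide, are arbitrarily small Gaussian perturbations, over the whole boundary, of any given functions. We prove that, with probability one, the scalar transfer function distinguishes all such pairs of coefficients. For the wave equation, one output record longer than the largest travel time determines both coefficients with H\"older exponent $1-O(1/r)$ on uniformly simple classes that are bounded in $H^r$, $r$ large. The order $1/r$ of the loss is optimal. Using this estimate we construct an adaptive algorithm for the exponentially stable damped wave equation which converges for every parameter in a known class of this kind and tolerates bounded noise. Under the same hypotheses on the medium and the profile, the eigenvalues and one number per eigenvalue determine both coefficients.
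\end{abstract}

\noindent\emph{Keywords:} Adaptive identification, H\"older stability, partial differential equation, random actuator, spatially-varying parameter, transfer function.

\section{Introduction}\label{sec1}

The parameters in a partial differential equation (PDE) model of a plant often vary in space, whereas the plant is driven and observed through a few scalar channels. It is therefore of basic interest to know whether a single-input single-output (SISO) experiment can determine a spatially-varying parameter, and whether an update law can find it. In one space dimension the parameter and the transfer function both depend on one variable, and positive answers go back to Marchenko's uniqueness theorem \cite{Ma}. In dimension $d\ge2$ the parameter depends on $d$ variables while the output still depends only on time, so the problem is formally underdetermined. In this work we show that, for smooth simple media and random actuator and sensor profiles, it nevertheless has a unique and stable solution.

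Adaptive identification of spatially-varying parameters from measurements of the whole state is treated in \cite{BSDR}, \cite{OB}. Chattopadhyay, Sukumar and Natarajan \cite{CSN} use only a scalar input and a scalar output. Under an excitation assumption, which they check numerically, they estimate the transfer function coefficients of a stable plant, and from these they recover constant and linearly-varying parameters in 1D PDEs. They leave open the reconstruction of more general spatially-varying parameters and suggest that additional outputs may help. Their question is our starting point.

The standard results for linear multidimensional PDEs use much richer data. The coefficients can be recovered from the responses on the entire boundary to all boundary inputs \cite{Be}, or from the eigenvalues and the full boundary data of the eigenfunctions \cite{NSU}, \cite{KKL}. For the wave equation with all boundary responses known, H\"older stability is available when the metric is simple \cite{SU}, \cite{BD}, \cite{Mo}, and an exponent close to one was obtained for a potential in \cite{BY}. Works on ``one measurement'', such as \cite{BK}, \cite{HLO}, \cite{FK}, use one experiment but record a function of space and time. The closest of these to our work is that of Helin, Lassas and Oksanen \cite{HLO}. They determine a simple wave speed using one pseudorandom source and a sensor at every boundary point. For models with finitely many parameters, generic or random experiments with finitely many scalar readings suffice \cite{So}, \cite{SRM}. On the experimental side, three-dimensional ultrasound images have been formed with a single transducer covered by an irregular mask \cite{Kr}. We do not know of an earlier uniqueness or stability theorem that recovers a general smooth coefficient of a linear multidimensional wave or heat equation from a SISO boundary system.

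Our main result, Theorem \ref{th:main}, is such a theorem. The actuator and sensor profiles are drawn once at random, on the whole boundary, and are then fixed and known. With probability one, the scalar outputs $Y_\Theta$ of the wave equation for one fixed input satisfy
\[
 \|\Theta-\Theta'\|_{\infty}\le C\,\|Y_\Theta-Y_{\Theta'}\|_{L^2(0,T)}^{\alpha}
\]
simultaneously for all parameters $\Theta=(\theta,\lambda)$ and $\Theta'$ in any uniformly simple class that is bounded in $H^r$. Here $T$ is any time exceeding the largest travel time, and $\alpha$ can be taken as close to $1$ as we wish if $r$ is large. Thus, at the price of more smoothness, one random matrix element of the boundary response operator gives the kind of stability known for the whole operator. From this estimate we obtain a convergent adaptive algorithm for the damped wave equation (Theorem \ref{th:alg}). For smooth simple media we also obtain uniqueness for the heat equation, a multidimensional analogue of Marchenko's theorem with a scalar spectral function, and a rate of determination by the first $n$ transfer function coefficients (Section \ref{sec5}).

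The proof exploits the different arrival times of signals travelling between different parts of the boundary. Given two media and a large integer $J$, we place $J$ small sources and $J^2$ small receivers so that the travel times are ordered lexicographically. Finite speed of propagation then makes the difference of the responses triangular. As a result, random profiles fail to tell the two media apart, at a precision polynomial in $1/J$, only with probability exponentially small in $J$. At that precision a smooth class contains only $e^{o(J)}$ distinguishable media, so one draw works for all of them. This last counting step is familiar from the theory of random embeddings \cite{HK}. The main new ingredient is the exponential bound.

Section \ref{sec2} formulates the problem. Section \ref{sec3} gives the algorithm and proves its convergence under an identifiability assumption, and Section \ref{sec4} proves that this assumption holds almost surely. Examples and the optimality of the exponent are in Section \ref{sec5}, and Section \ref{sec6} concludes. Two deterministic lemmas are proved in the appendices.

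\medskip\noindent
\emph{Notations:} Throughout, $\Omega\subset\R^d$ with $d\ge2$ is a bounded domain with $C^\infty$ boundary and outward unit normal $\nu$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $\|\cdot\|_T$ for the norm of $L^2(0,T)$ and $\|\cdot\|_\infty$ for the supremum norm (for a pair of functions, the larger of the two norms). We let $V=H^1(\Omega)$, denote its dual by $V'$ and set $\langle f,g\rangle=\int_{\bO}fg\dd S$. The letter $C$ denotes positive constants which may change from line to line.

\section{Problem Statement}\label{sec2}

The unknown parameter is a pair $\Theta=(\theta,\lambda)$ of real functions on $\overline\Omega$ with $\theta>0$. Given real \emph{profiles} $b,c\in L^2(\bO)$ and a known constant $a\ge0$, consider the wave equation
\begin{equation}\label{eq:wave}
 w_{tt}+2aw_t=\nabla\cdot(\theta\nabla w)-\lambda w,\qquad \theta\partial_\nu w|_{\bO}=b\,u(t),\qquad y(t)=\langle w(t),c\rangle
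\end{equation}
and the heat equation
\begin{equation}\label{eq:heat}
 w_t=\nabla\cdot(\theta\nabla w)-\lambda w,\qquad \theta\partial_\nu w|_{\bO}=b\,u(t),\qquad y(t)=\langle w(t),c\rangle .
\end{equation}
The input $u(t)$ and the output $y(t)$ are scalars. Define $A_\Theta:V\to V'$ and $B:L^2(\bO)\to V'$ by $(A_\Theta w)(v)=\int_\Omega(\theta\nabla w\cdot\nabla v+\lambda wv)\dd x$ and $(Bb)(v)=\langle b,v\rangle$. The transfer function of \eqref{eq:heat} is
\[
 \G_\Theta(s)=\big\langle (s+A_\Theta)^{-1}Bb,\,c\big\rangle,
\]
and that of \eqref{eq:wave} is $\G_\Theta(s^2+2as)$.

Waves travel along the geodesics of the metric $\theta^{-1}|\mathrm dx|^2$. We denote the distance in $\overline\Omega$ for this metric, that is the travel time, by $L_\theta$.

\begin{definition}
A positive function $\theta\in C^3(\overline\Omega)$, and any parameter $(\theta,\lambda)$, is \emph{simple} if in this metric $\bO$ has positive second fundamental form and the exponential map at each point of $\overline\Omega$ is a diffeomorphism of its maximal domain onto $\overline\Omega$. For an integer $r\ge d+7$, a set $\PP$ of parameters is \emph{$r$-admissible} if it is bounded in $H^r(\Omega)^2$ and its closure in $C^3(\overline\Omega)^2$ consists of simple parameters. We put $T_\PP=\sup\{L_\theta(\xi,\zeta)\mid\Theta\in\PP,\ \xi,\zeta\in\bO\}$.
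\end{definition}

Simplicity is an open condition in $C^3$. It holds, for instance, when $\Omega$ is convex with positively curved boundary and $\theta$ is close to a constant. It does not restrict $\lambda$.

\begin{definition}\label{df:random}
Fix an integer $m>(d-1)/2$, an orthonormal basis $(e_n)$ of the real space $H^m(\bO)$, real functions $b_0,c_0\in L^2(\bO)$ and $\varepsilon>0$. The profiles are \emph{random} if
\[
 b=b_0+\varepsilon\sum_n X_ne_n\qquad\text{and}\qquad\text{either}\quad c=b\quad\text{or}\quad c=c_0+\varepsilon\sum_nX_n'e_n,
\]
where the $X_n$ and $X'_n$ are independent standard normal variables.
\end{definition}

The series converge almost surely in $L^2(\bO)$, and in $C^k(\bO)$ if $m>k+d-1$. The case $c=b$ describes one device used both as the actuator and as the sensor.

\begin{framed}
\begin{problem}\label{prob}
Find profiles $b,c$, independent of $\Theta$, for which the scalar signals $u$ and $y$ determine every sufficiently smooth simple parameter $\Theta$, and find an update law whose estimate converges to $\Theta$.
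\end{problem}
\end{framed}

Fix an integer $p\ge4$. Let $K_\Theta(t):L^2(\bO)\to V$ be the inverse Laplace transform of $s^{-p-1}(s^2+A_\Theta)^{-1}B$, which vanishes for $t\le0$, and put
\[
 K_\Theta(t;b,c)=\langle K_\Theta(t)b,c\rangle,\qquad Y_\Theta(t)=K_\Theta(t;b,c).
\]
The form $K_\Theta(t;\cdot,\cdot)$ is bilinear and symmetric. The function $Y_\Theta$ is the output of \eqref{eq:wave} for $a=0$, zero initial state and $u(t)=t^p/p!$. Equivalently, it is the step response integrated $p$ times.

\begin{lemma}\label{lm:forward}
Uniformly for bounded $t$ and for parameters with $\theta$, $1/\theta$ and $\lambda$ bounded, the map $\Theta\mapsto K_\Theta(t)$ and its first two derivatives with respect to $\Theta\in L^\infty(\Omega)^2$ are bounded, and
\begin{equation}\label{eq:lip}
 \|\partial_t^j(K_\Theta-K_{\Theta'})(t)\|_{L^2(\bO)\to V}\le C\|\Theta-\Theta'\|_\infty,\qquad j=0,1.
\end{equation}
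\end{lemma}

\begin{proof}
For complex $v\in V$ we have
\begin{equation}\label{eq:coerc}
 \operatorname{Re}\Big[\bar s\,\big((s^2+A_\Theta)v\big)(\bar v)\Big]=\operatorname{Re}s\int_\Omega\big(\theta|\nabla v|^2+(|s|^2+\lambda)|v|^2\big)\dd x .
\end{equation}
By the Lax--Milgram lemma, $\|(s^2+A_\Theta)^{-1}\|_{V'\to V}\le C|s|$ in a right half-plane. Since $A_\Theta$ is linear in $\Theta$, the $k^{\rm th}$ derivative of this inverse with respect to $\Theta$ is $O(|s|^{k+1})$. As $p\ge4$, all the required Laplace inversion integrals converge absolutely.
\end{proof}

We record two further properties. If $f\in C^{p+1}(\R;L^2(\bO))$ has compact support, then the solution of $w_{tt}+A_\Theta w=Bf$ which vanishes in the past is
\begin{equation}\label{eq:duhamel}
 w(t)=\int_\R K_\Theta(t-t')\,f^{(p+1)}(t')\dd t' .
\end{equation}
Also, by finite speed of propagation (see \cite{KKL}),
\begin{equation}\label{eq:speed}
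 K_\Theta(t;b,c)=0\quad\text{if}\quad t<L_\theta(\xi,\zeta)\ \text{ for all }\xi\in\operatorname{supp}b,\ \zeta\in\operatorname{supp}c .
\end{equation}

\section{Identification Algorithm}\label{sec3}

In this section we identify $\Theta$ in \eqref{eq:wave} with $a>0$. The following assumption takes the place of a persistency of excitation condition. It is a property of the profiles, and it is proved for random profiles in Section \ref{sec4}.

\begin{framed}
\begin{assumption}\label{as}
For some $\alpha\in(\frac12,1)$ and some integer $r\ge d+7$ the following holds. For every $r$-admissible set $\PP$ and every $T>T_\PP$ there exists $C$ such that
\begin{equation}\label{eq:stab}
 \|\Theta-\Theta'\|_\infty\le C\,\|Y_\Theta-Y_{\Theta'}\|_T^{\alpha}\qquad\forall\,\Theta,\Theta'\in\PP .
\end{equation}
\end{assumption}
\end{framed}

Suppose that $\Theta$ lies in a known $r$-admissible set $\PP$ and fix $T>T_\PP$. Let $u_0\in C^1(\R)$ be supported in $[0,2T]$ and equal to $e^{-at}t^p/p!$ on $[0,T]$. We drive the plant with
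\begin{equation}\label{eq:input}
 u(t)=\sum_{k\ge0}u_0(t-t_k),\qquad t_k=2Tk^2 .
\end{equation}
The measured output $y_{\rm m}$ is a measurable function with $|y_{\rm m}-y|\le\varrho$, where $\varrho\ge0$ is the noise level. The $k^{\rm th}$ record is $z_k(t)=e^{at}y_{\rm m}(t_k+t)$, $0<t<T$. Let $Z(t)\in L^2(0,T)$ be the latest record completed by time $t$, with $Z(t)=0$ for $t<T$. Substituting $w=e^{-at}\tilde w$ in \eqref{eq:wave} shows that a noiseless record started from rest equals
\[
 F(\Theta)=Y_{(\theta,\lambda-a^2)}\in L^2(0,T).
\]

Next we cover $\PP$ by convex pieces. Let $M$ be a bound for $\PP$ in $H^r(\Omega)^2$. For small $\rho_0>0$, the set $\PP'$ of parameters with $H^r$-norm at most $M$ and $C^3$-distance at most $\rho_0$ from $\PP$ is $r$-admissible, and $T_{\PP'}<T$. Shifting $\lambda$ preserves admissibility, so \eqref{eq:stab} holds on $\PP'$ with $F$ in place of $Y$. For $\rho\le\rho_0$, cover $\PP$ by finitely many closed convex sets
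\[
 \PP_j=\{\Theta'\mid \|\Theta'\|_{H^r}\le M,\ \|\Theta'-\Theta_j\|_{C^3}\le\rho\}\subset\PP',\qquad \Theta_j\in\PP .
\]
For $\Theta',\Theta''\in\PP_j$, the left side of \eqref{eq:cone} below is at most $C\|\Theta''-\Theta'\|_\infty^2$ by Lemma \ref{lm:forward}. By \eqref{eq:stab} this is at most $C\rho^{2-1/\alpha}\|F(\Theta'')-F(\Theta')\|_T$. Since $\alpha>\frac12$, we can fix $\rho$ so that
\begin{equation}\label{eq:cone}
 \|F(\Theta'')-F(\Theta')-F'(\Theta')(\Theta''-\Theta')\|_T\le\tfrac12\|F(\Theta'')-F(\Theta')\|_T\qquad\forall\,\Theta',\Theta''\in\PP_j .
\end{equation}
On each piece we run the projected gradient update law
\begin{equation}\label{eq:update}
 \frac{\mathrm d\bar\Theta_j}{\mathrm dt}\in-\Gamma\,F'(\bar\Theta_j)^*\big(F(\bar\Theta_j)-Z(t)\big)-\mathcal N_j(\bar\Theta_j),\qquad\bar\Theta_j(0)\in\PP_j .
\end{equation}
Here $\Gamma>0$ is the adaptation gain, and the adjoint and the normal cone $\mathcal N_j$ of $\PP_j$ are taken in $H^r(\Omega)^2$. On each interval where $Z$ is constant, \eqref{eq:update} is governed by a Lipschitz perturbation of a maximal monotone operator. It therefore has a unique locally Lipschitz solution in $\PP_j$ \cite{Br}. Let $j(t)$ be an index minimizing $\int_0^t\|F(\bar\Theta_j)-Z\|_T^2\dd t'$. Our estimate is
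\[
 \hat\Theta(t)=\frac1t\int_0^t\bar\Theta_{j(t)}(t')\dd t' .
\]

\begin{framed}
\begin{theorem}\label{th:alg}
Let Assumption \ref{as} hold, let $a>0$ and let $\Theta\in\PP$ with $\min\lambda>0$. For every initial state of \eqref{eq:wave} in $V\times L^2(\Omega)$, every $\Gamma>0$ and all $\bar\Theta_j(0)\in\PP_j$ there exists $C$, independent of the noise, such that
\[
 \|\hat\Theta(t)-\Theta\|_\infty\le C\,(t^{-1/2}+\varrho)^{\alpha}\qquad\forall\,t>0 .
\]
\end{theorem}
\end{framed}

\begin{proof}
Let $\tilde F_j=F(\bar\Theta_j)-F(\Theta)$ and $\tilde Z=Z-F(\Theta)$. The plant is exponentially stable on $V\times L^2(\Omega)$, and each pulse in \eqref{eq:input}, when it ends, has added the same vector of this space to the state. The pauses grow linearly in $k$, so the state at time $t_k$ is $O(e^{-k/C})$. Hence $\|z_k-F(\Theta)\|_T\le C(e^{-k/C}+\varrho)$. The $k^{\rm th}$ record is in use for a time $O(k+1)$, which gives
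\begin{equation}\label{eq:Z}
 \int_0^t\|\tilde Z\|_T^2\dd t'\le C(1+\varrho^2t).
\end{equation}
Choose $j$ with $\Theta\in\PP_j$. The definition of the normal cone and \eqref{eq:cone} give, for almost every $t$,
\begin{align*}
 \frac1{2\Gamma}\frac{\mathrm d}{\mathrm dt}\|\bar\Theta_j-\Theta\|_{H^r}^2
 &\le-\big(\tilde F_j-\tilde Z,\ F'(\bar\Theta_j)(\bar\Theta_j-\Theta)\big)_{L^2(0,T)}\\
 &\le-\tfrac12\|\tilde F_j\|_T^2+\tfrac32\|\tilde F_j\|_T\|\tilde Z\|_T
 \le-\tfrac14\|\tilde F_j\|_T^2+\tfrac94\|\tilde Z\|_T^2 .
\end{align*}
Thus $\int_0^t\|\tilde F_j\|_T^2\dd t'\le C(1+\varrho^2t)$. By \eqref{eq:Z} and the minimality of $j(t)$, a bound of the same form holds for the index $j(t)$. Finally $\|\bar\Theta_{j(t)}(t')-\Theta\|_\infty\le C\|\tilde F_{j(t)}(t')\|_T^\alpha$ by \eqref{eq:stab} on $\PP'$. Averaging over $t'$ and using Jensen's inequality completes the proof.
\end{proof}

\begin{remark}
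The pieces $\PP_j$ do not depend on the true parameter or on the desired accuracy. Their number depends on the constant in \eqref{eq:stab} and may be large. The use of H\"older stability to prove local convergence of gradient methods is due to \cite{HQS}, and selecting among several estimators by their accumulated cost is standard \cite{NB}.
\end{remark}

\section{Verification of Assumption \ref{as}}\label{sec4}

The following is the main result of this paper.

\begin{framed}
\begin{theorem}\label{th:main}
Let $d\ge2$ and let $b,c$ be random profiles as in Definition \ref{df:random}. There exists $r_0=r_0(d,m,p)$ such that for every $\alpha\in(\frac12,1)$ and every integer $r\ge r_0/(1-\alpha)$ the following holds with probability one. For every $r$-admissible set $\PP$ and every $T>T_\PP$ there exists $C$, which may depend on $b$ and $c$, such that
\[
 \|\theta-\theta'\|_\infty+\|\lambda-\lambda'\|_\infty\le C\,\|Y_\Theta-Y_{\Theta'}\|_{L^2(0,T)}^\alpha\qquad\forall\,\Theta,\Theta'\in\PP .
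\]
\end{theorem}
\end{framed}

Until the last step of the proof we fix $r\ge d+m+p+6$, an $r$-admissible set $\PP$ which is closed (hence compact) in $C^3$, and $T>T_\PP$. Unless stated otherwise, constants and the thresholds implicit in ``small'' and ``large'' are deterministic and uniform over $\PP$.

We use the following standard properties of simple metrics, see \cite[Chapter 3]{PSU}. Their uniformity follows from compactness.
\begin{enumerate}
\item[(G1)] The function $\theta$ extends to a simple function on a domain containing a neighborhood of $\overline\Omega$ of fixed width.
\item[(G2)] Any two points are joined by a unique geodesic, and it is minimizing. If $\theta$ is $C^k$ jointly in $x$ and an auxiliary parameter, then this geodesic is $C^{k-1}$ in its endpoints and the parameter.
\item[(G3)] Let $\ex_\theta(\xi,\omega)$ be the exit point of the geodesic entering at $\xi\in\bO$ in the direction of the inward Euclidean unit vector $\omega$. It is Lipschitz in $\xi$, $\omega$ and $\theta\in C^3$, up to tangential directions.
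\end{enumerate}
For (G3), apply the implicit function theorem to $\mathsf d(\gamma(t))/t$, where $\gamma$ is the geodesic and $\mathsf d$ is a defining function of $\Omega$. Strict convexity makes the zero of this quotient nondegenerate.

For $\xi,\zeta\in\bO$, let $I_\theta q(\xi,\zeta)=\int_0^{L_\theta(\xi,\zeta)}q(\gamma(t))\dd t$, where $\gamma$ is the unit-speed geodesic from $\xi$ to $\zeta$. By (G2), $I_\theta q$ is Lipschitz with constant $C\|q\|_{C^1}$.

\subsection{Two deterministic lemmas}

The first lemma is a localized version of the geometrical optics constructions used in \cite{SU}, \cite{BD}, \cite{Mo}. It is proved in Appendix A. Put $N=d+m+p+3$.

\begin{lemma}\label{lm:packet}
There exists $C_0$ with the following property. Let $h>0$ be small, $\tau\ge h^{-10}$, $\Theta\in\PP$, and $\xi,\zeta\in\bO$ with $L=L_\theta(\xi,\zeta)\ge4h$. Then there are complex functions $f,g\in C^{m+p+1}(\R\times\bO)$, supported in $\{|t|\le h,\ |x-\xi|\le C_0h\}$ and $\{|t-L|\le h,\ |x-\zeta|\le C_0h\}$ respectively, such that $\|f^{(p+1)}(t)\|_{H^m}\le\tau^N$, $\|g(t)\|_{H^m}\le\tau^N$ and
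\[
 \Pi(\Theta')=\iint K_{\Theta'}\big(t-t';f^{(p+1)}(t'),g(t)\big)\dd t'\dd t
\]
satisfies the following.
\begin{enumerate}
\item[(i)] $|\Pi(\Theta)|\ge\tau$.
\item[(ii)] Let $\Theta'\in\PP$ with $\|\theta'-\theta\|_\infty\le\tau^{-N}$, and put $q_1=(\theta'-\theta)/\theta$, $q_2=\lambda'-\lambda$. Then $\Pi(\Theta)-\Pi(\Theta')=\tau^2E_1+E_2$, where for $i=1,2$,
\[
 |E_i|\le C\|q_i\|_\infty,\qquad|E_i-I_\theta q_i(\xi,\zeta)|\le Ch\|q_i\|_{C^1}.
\]
\end{enumerate}
\end{lemma}

The second lemma is a form of the Mukhometov--Romanov theorem \cite{MR}. Appendix B gives a short proof with uniform constants, based on an argument of Croke \cite{Cr}.

\begin{lemma}\label{lm:ray}
Let $\Theta,\Theta'\in\PP$.
\begin{enumerate}
\item[(i)] If $L_\theta=L_{\theta'}$ on $\bO\times\bO$, then $\theta=\theta'$.
\item[(ii)] For real $q$ in a bounded subset of $H^r(\Omega)$, we have $\|q\|_{C^1}^{1+\kappa}\le C\|I_\theta q\|_\infty$, where $\kappa=4(d+6)/(r-d-6)$.
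\end{enumerate}
\end{lemma}

\subsection{Detection by random profiles}

Lemma \ref{lm:packet} tells two parameters apart using sources and receivers tailored to them. We now show that fixed random profiles do almost as well. From here on $J$ is a large integer and $h=J^{-8}$. For a pair of parameters we write $D=K_\Theta-K_{\Theta'}$.

\begin{definition}
The pair $(\Theta,\Theta')\in\PP\times\PP$ is \emph{$(J,\eta)$-separated}, where $\eta>0$, if there are $\xi_0,\zeta_0\in\bO$ such that all $\xi,\zeta\in\bO$ with $|\xi-\xi_0|\le1/J$ and $|\zeta-\zeta_0|\le1/J$ satisfy:
\begin{enumerate}
\item[(S1)] $\xi\ne\zeta$ and $L_{\theta'}(\xi,\zeta)\ge L_\theta(\xi,\zeta)-h$;
\item[(S2)] $|D(t;b_*,c_*)|\ge\eta$ for some $t$ with $|t-L_\theta(\xi,\zeta)|\le2h$ and some real $b_*,c_*$ in the unit ball of $H^m(\bO)$, supported within distance $C_0h$ of $\xi$ and $\zeta$ respectively.
\end{enumerate}
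\end{definition}

The integral defining $\Pi$ extends over a set of area at most $4h^2$. Splitting $f$ and $g$ into real and imaginary parts, we therefore find that
\begin{equation}\label{eq:PitoS}
 |\Pi(\Theta)-\Pi(\Theta')|\ge\sigma\quad\text{implies (S2) at $(\xi,\zeta)$ with }\eta=\sigma\tau^{-2N}.
\end{equation}

The next lemma produces the lexicographic ordering of travel times.

\begin{lemma}\label{lm:array}
Let $J$ be large and $\Theta\in\PP$, and suppose that the $1/J$-neighborhoods of $\xi_0$ and $\zeta_0$ in $\bO$ are disjoint. There are points $\xi_i$ in the first neighborhood and $\zeta_{ik}$ in the second, $1\le i,k\le J$, such that
\begin{equation}\label{eq:order}
 L_\theta(\xi_{i'},\zeta_{ik})\ge L_\theta(\xi_i,\zeta_{ij})+J^{-7}\qquad\text{if $i'>i$, or if $i'=i$ and $k>j$.}
\end{equation}
\end{lemma}

\begin{proof}
Write $L=L_\theta$ and $\ex(\xi)=\ex_\theta(\xi,-\nu(\xi))$, and let $C_1\ge1$ be a Lipschitz constant of $\ex$. By the first variation formula, the gradient of $L(\cdot,\zeta)$ along $\bO$ has size comparable to the tangential part of the direction $\omega$ in which the geodesic to $\zeta$ leaves $\xi$. This part is comparable to $|\omega+\nu(\xi)|$. So (G3) gives, for the gradients along $\bO$,
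\[
 |\nabla_\xi L(\xi,\zeta)|\ge|\zeta-\ex(\xi)|/C,\qquad|\nabla_\zeta L(\xi,\zeta)|\ge|\xi-\ex(\zeta)|/C .
\]
Since $\dim\bO\ge1$, we can choose $\xi_*\in\bO$ within $1/(2J)$ of $\xi_0$ with $|\xi_*-\ex(\zeta_0)|\ge1/(4J)$. Then choose $\zeta_*\in\bO$ within $1/(8C_1J)$ of $\zeta_0$ with $|\zeta_*-\ex(\xi_*)|\ge1/(16C_1J)$. We still have $|\xi_*-\ex(\zeta_*)|\ge1/(8J)$. Hence both gradients have size at least $1/(CJ)$ when $\xi$ and $\zeta$ are within $1/(CJ)$ of $\xi_*$ and $\zeta_*$. In this region, raising $L$ by $\Delta$ along a gradient line takes a displacement of at most $CJ\Delta$.

Following the gradient line of $L(\cdot,\zeta_*)$ from $\xi_*$, we find $\xi_i$ with
\[
 L(\xi_i,\zeta_*)=L(\xi_*,\zeta_*)+iJ^{-4},\qquad|\xi_i-\xi_*|\le CJ^{-2}.
\]
Following the gradient line of $L(\xi_i,\cdot)$ from $\zeta_*$, we find $\zeta_{ik}$ with
\[
 L(\xi_i,\zeta_{ik})=L(\xi_i,\zeta_*)+kJ^{-7},\qquad|\zeta_{ik}-\zeta_*|\le CJ^{-5}.
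\]
For large $J$ these lines stay in the region above. This proves \eqref{eq:order} for $i'=i$. For $i'>i$ the two travel times in \eqref{eq:order} differ by at least $J^{-4}-CJ^{-5}\ge J^{-7}$.
\end{proof}

\begin{framed}
\begin{proposition}\label{pr:small}
If $J$ is large and $(\Theta,\Theta')$ is $(J,\eta)$-separated, then
\[
 \mathbb P\Big(\sup_{[0,T]}|Y_\Theta-Y_{\Theta'}|\le\eta J^{-5}\Big)\le2^{(1-J)/2}.
\]
\end{proposition}
\end{framed}

\begin{proof}
\emph{Step 1: a triangular structure.} Take the points of Lemma \ref{lm:array}. At $(\xi_i,\zeta_{ij})$, condition (S2) provides a time $t_{ij}\in(0,T)$ and functions $b_{ij},c_{ij}$. We first merge $b_{i1},\dots,b_{iJ}$ into one source. Let $b_i=J^{-1}\sum_kz_kb_{ik}$, where the $z_k$ are independent and uniform on $[-1,1]$. Conditioning on all of them except $z_j$ shows that $|D(t_{ij};b_i,c_{ij})|<\eta/(2J^2)$ has probability at most $1/(2J)$. So for each $i$ we can fix the $z_k$ in such a way that
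\begin{equation}\label{eq:diag}
 |D(t_{ij};b_i,c_{ij})|\ge\eta_1:=\eta/(2J^2)\qquad\text{for all }j .
\end{equation}
The function $b_i$ lies in the unit ball of $H^m(\bO)$ and is supported within $C_0h$ of $\xi_i$.

For indices as in \eqref{eq:order}, condition (S1) shows that the travel times between the supports of $b_{i'}$ and $c_{ik}$, in both media, are at least $t_{ij}+J^{-7}-Ch>t_{ij}$. By \eqref{eq:speed},
\begin{equation}\label{eq:tri}
 D(t_{ij};b_{i'},c_{ik})=0\qquad\text{if $i'>i$, or if $i'=i$ and $k>j$.}
\end{equation}

\emph{Step 2: decoupling.} For $\beta\in\R^J$ and $\gamma\in\R^{J\times J}$ let $b_\beta=\sum\beta_ib_i$ and $c_\gamma=\sum\gamma_{ik}c_{ik}$. Put $\varepsilon_1=\varepsilon/(2J)$. For real $\phi\in L^2(\bO)$,
\[
 \operatorname{Var}\langle b,\phi\rangle=\varepsilon^2\sup_{\|v\|_{H^m}\le1}\langle v,\phi\rangle^2\ge\varepsilon_1^2\Big(\sum_i\langle b_i,\phi\rangle^2+\sum_{i,k}\langle c_{ik},\phi\rangle^2\Big),
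\]
and the same is true of $c$. Subtracting either or both of these sums therefore leaves the covariance of a Gaussian element of $L^2(\bO)$. So the law of $(b,c)$ can be realized as
\[
 (b,c)=(b'+\varepsilon_1b_\beta,\ c'+\varepsilon_1c_\gamma)\qquad\text{or}\qquad b=c=b'+\varepsilon_1(b_\beta+c_\gamma),
\]
according to the case in Definition \ref{df:random}. Here the entries of $\beta$ and $\gamma$ are standard normal and independent of each other and of $b',c'$.

Fix $b'$ and $c'$. By the bilinearity and symmetry of $D$,
\[
 U_{ij}(\beta,\gamma):=D(t_{ij};b,c)=U^1_{ij}(\beta)+U^2_{ij}(\gamma)+\ell\varepsilon_1^2D(t_{ij};b_\beta,c_\gamma)
\]
for some functions $U^1_{ij},U^2_{ij}$, where $\ell=1$ in the first case and $\ell=2$ in the second. Let $P_0$ be the probability that $|U_{ij}|\le\eta J^{-5}$ for all $i,j$, and let $\tilde\beta$ be an independent copy of $\beta$. As in \cite{CTV}, the Cauchy--Schwarz inequality in $\gamma$ gives
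\begin{equation}\label{eq:dec}
 P_0^2\le\mathbb P\big(|U_{ij}(\beta,\gamma)-U_{ij}(\tilde\beta,\gamma)|\le2\eta J^{-5}\ \text{ for all }i,j\big).
\end{equation}
Put $\omega=\beta-\tilde\beta$. For fixed $i$, the vector of the $J$ differences in \eqref{eq:dec} equals $\ell\varepsilon_1^2M_i(\omega)\gamma_i$ plus a vector depending only on $\beta$ and $\tilde\beta$, where
\[
 \gamma_i=(\gamma_{ik})_{k=1}^J,\qquad M_i(\omega)=\big[D(t_{ij};b_\omega,c_{ik})\big]_{j,k=1}^J .
\]

\emph{Step 3: one of the matrices has a large determinant.} By \eqref{eq:tri}, the matrix $M_i(\omega)$ depends only on $\omega_1,\dots,\omega_i$, and the coefficient of $\omega_i$ in it is triangular. By \eqref{eq:diag}, $\det M_i(\omega)$ is thus a polynomial of degree $J$ in $\omega_i$ whose leading coefficient has modulus at least $\eta_1^J$.

P\'olya's theorem \cite{AZ} states that the set of real points at which a monic polynomial of degree $J$ has modulus at most $\sigma^J$ has measure at most $4\sigma$. We take $\sigma=\frac14$. The density of $\omega_i$ is less than $\frac12$. Hence, given $\omega_1,\dots,\omega_{i-1}$, the event $|\det M_i(\omega)|\le(\eta_1/4)^J$ has probability at most $\frac12$. It follows that this event occurs for all $i$ with probability at most $2^{-J}$.

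Now fix $\beta,\tilde\beta$ for which $|\det M_i(\omega)|>(\eta_1/4)^J$ for some $i$. The density of $\gamma_i$ is at most $2^{-J}$. So the conditional probability of the event in \eqref{eq:dec} is at most
\[
 2^{-J}\,\frac{(4\eta J^{-5})^J}{(\varepsilon_1^2\eta_1/4)^J}=\Big(\frac{64}{\varepsilon^2J}\Big)^J\le2^{-J}
\]
for large $J$. Therefore $P_0^2\le2^{1-J}$. Averaging over $b'$ and $c'$ completes the proof.
\end{proof}

\begin{proposition}\label{pr:uniform}
Let $Q>0$ and $r>d(Q+7)$. With probability one there exists $J_0$ such that, for all $J\ge J_0$, every $(J,J^{-Q})$-separated pair satisfies
\[
 \sup_{[0,T]}|Y_\Theta-Y_{\Theta'}|\ge J^{-Q-6}.
\]
\end{proposition}

\begin{proof}
A bounded subset of $C^k(\overline\Omega)$ can be covered by $\exp(C\sigma^{-d/k})$ balls of radius $\sigma\in(0,1)$ in the supremum norm \cite{KT}. The set $\PP$ is bounded in $C^{r-d}$. Hence the set of $(J,J^{-Q})$-separated pairs contains a $J^{-Q-6}$-net of itself with at most $\exp(CJ^{d(Q+6)/(r-d)})=e^{o(J)}$ elements. This net is deterministic.

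By Proposition \ref{pr:small} and the Borel--Cantelli lemma, almost surely for all large $J$ the outputs of every pair in the net differ by more than $J^{-Q-5}$ somewhere on $[0,T]$. By \eqref{eq:lip}, the outputs of an arbitrary $(J,J^{-Q})$-separated pair then differ somewhere by at least $J^{-Q-5}-C\|b\|_{L^2}\|c\|_{L^2}J^{-Q-6}$. This is at least $J^{-Q-6}$ for large $J$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Put
\[
 Q_0=\frac{250N}{1-\alpha},\qquad Q=Q_0+164N+1,
\]
and suppose that $r\ge25(d+6)Q_0$. This defines $r_0$. Then $r>d(Q+7)$, and the number $\kappa$ in Lemma \ref{lm:ray} satisfies $\kappa(Q_0+162)\le\frac13$. Fix profiles for which the conclusion of Proposition \ref{pr:uniform} holds. From now on constants and thresholds may depend on them.

\medskip\noindent\emph{Step 1: nearby parameters.} Let $\delta=\|\Theta-\Theta'\|_\infty>0$ be small and let $J=\lceil\delta^{-1/Q_0}\rceil$, so that $J^{-Q_0}\le\delta\le2J^{-Q_0}$. In particular $\|\theta-\theta'\|_\infty\le J^{-82N}$ and $|L_\theta-L_{\theta'}|\le C\delta\le h$. We show that the pair is $(J,J^{-Q})$-separated. With $q_1,q_2$ as in Lemma \ref{lm:packet}, we distinguish two cases.
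\begin{enumerate}
\item[(a)] If $\|\theta-\theta'\|_\infty\ge\delta J^{-162}$, take $i=1$ and $\tau=J^{82}$.
\item[(b)] Otherwise $\|\lambda-\lambda'\|_\infty=\delta$, and we take $i=2$ and $\tau=J^{80}$.
\end{enumerate}
In both cases $\tau\ge h^{-10}$, the function $q_i$ is bounded in $H^r$ and $\|q_i\|_\infty\ge J^{-Q_0-162}/C$. Lemma \ref{lm:ray}(ii) gives
\[
 \sigma:=\|I_\theta q_i\|_\infty\ge J^{-1/3}\|q_i\|_{C^1}/C\ge J^{-1/2}\|q_i\|_{C^1}.
\]
Let $|I_\theta q_i|$ attain its maximum at $(\xi_0,\zeta_0)$, and let $\xi,\zeta$ be within $1/J$ of these points. Then
\[
 |I_\theta q_i(\xi,\zeta)|\ge\sigma-C\|q_i\|_{C^1}/J\ge\sigma/2 .
\]
This forces $L_\theta(\xi,\zeta)\ge\sigma/(2\|q_i\|_\infty)\ge J^{-1/2}/2\ge4h$. So (S1) holds, Lemma \ref{lm:packet}(ii) applies, and $|E_i|\ge\sigma/4$. In case (a),
\[
 |\Pi(\Theta)-\Pi(\Theta')|\ge J^{164}\sigma/4-C\delta\ge J^{3/2}\delta/C-C\delta\ge\delta/J .
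\]
In case (b),
\[
 |\Pi(\Theta)-\Pi(\Theta')|\ge J^{-1/2}\delta/4-CJ^{160}\delta J^{-162}\ge\delta/J .
\]
By \eqref{eq:PitoS}, condition (S2) holds with $\eta=\delta J^{-164N-1}\ge J^{-Q}$, as required.

Proposition \ref{pr:uniform} now gives $\sup_{[0,T]}|Y_\Theta-Y_{\Theta'}|\ge\delta^{1+\kappa_1}/C$, where $\kappa_1=(164N+7)/Q_0$. By \eqref{eq:lip}, $Y_\Theta-Y_{\Theta'}$ is Lipschitz in time with constant $C\delta$. Its modulus is therefore at least $\delta^{1+\kappa_1}/C$ on a subinterval of $[0,T]$ of length $\delta^{\kappa_1}/C$. Since $\frac32\kappa_1\le1-\alpha\le\frac1\alpha-1$,
\[
 \|Y_\Theta-Y_{\Theta'}\|_T\ge\delta^{1+3\kappa_1/2}/C\ge\delta^{1/\alpha}/C .
\]
This proves \eqref{eq:stab} for all pairs with $\delta$ below some $\delta_0>0$.

\medskip\noindent\emph{Step 2: distant parameters.} We claim that any fixed pair $\Theta\ne\Theta'$, in a suitable order, is $(J,J^{-Q})$-separated for all $J$ beyond a threshold depending on the pair. We take $\tau=J^{80}$.

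Suppose that $\theta\ne\theta'$. By Lemma \ref{lm:ray}(i), after exchanging the parameters if necessary, $L_\theta(\xi_0,\zeta_0)<L_{\theta'}(\xi_0,\zeta_0)$ for some $\xi_0\ne\zeta_0$. For large $J$ and for $\xi,\zeta$ within $1/J$ of these points, (S1) holds and \eqref{eq:speed} gives $\Pi(\Theta')=0$. Since $|\Pi(\Theta)|\ge\tau$, the claim follows from \eqref{eq:PitoS}.

Suppose that $\theta=\theta'$. By Lemma \ref{lm:ray}(ii), $I_\theta q_2(\xi_0,\zeta_0)\ne0$ for some $\xi_0\ne\zeta_0$. For large $J$ and for $\xi,\zeta$ within $1/J$ of these points, Lemma \ref{lm:packet}(ii) gives $E_1=0$ and $|E_2|\ge1/J$. The claim again follows from \eqref{eq:PitoS}.

By Proposition \ref{pr:uniform}, $\|Y_\Theta-Y_{\Theta'}\|_T>0$ whenever $\Theta\ne\Theta'$. This norm is continuous on the compact set of pairs with $\delta\ge\delta_0$, so it has a positive lower bound there. Hence \eqref{eq:stab} holds on all of $\PP\times\PP$.

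\medskip\noindent\emph{Step 3: all admissible sets at once.} For $k\in\mathbb N$ and rational $T'$, let $\PP_{k,T'}$ consist of the parameters such that $\|\Theta\|_{H^r}\le k$, $L_\theta\le T'$ on $\bO\times\bO$, and every function at $C^3$-distance less than $1/k$ from $\theta$ is simple. This set is $r$-admissible and closed in $C^3$. With probability one, \eqref{eq:stab} holds for all these countably many sets and all rational observation times $T''>T'$. If $\PP$ is $r$-admissible and $T>T_\PP$, then $\PP\subset\PP_{k,T'}$ for some $k$ and some rationals $T'<T''\le T$, because simplicity is an open condition. The theorem follows. \qed

\section{Examples}\label{sec5}

We first draw consequences of Theorem \ref{th:main} for the transfer function and then examine the limits of the theorem.

\medskip\noindent\textbf{Example A (heat equation).} The Laplace transform of $Y_\Theta$ is $s^{-p-1}\G_\Theta(s^2)$, and any two $C^\infty$ simple parameters form an $r$-admissible set for every $r$. Theorem \ref{th:main} therefore has the following consequence.

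\begin{corollary}\label{co:tf}
For random profiles, with probability one, the map $\Theta\mapsto\G_\Theta$ is injective on the set of all simple parameters in $C^\infty(\overline\Omega)^2$.
\end{corollary}

The step response of \eqref{eq:heat} is analytic for $t>0$. So its values on any time interval, however short, determine $\theta$ and $\lambda$ in this class.

\medskip\noindent\textbf{Example B (a scalar spectral function).} Let $c=b$ be random. Let $\mu_k$ be the eigenvalues of $A_\Theta$, with real orthonormal eigenfunctions $\phi_k$. Then $\G_\Theta(s)=\sum_k\langle\phi_k,b\rangle^2/(s+\mu_k)$. By Corollary \ref{co:tf}, almost surely the nondecreasing function
\[
 \mu\longmapsto\sum_{\mu_k\le\mu}\langle\phi_k,b\rangle^2
\]
determines $\Theta$ among all $C^\infty$ simple parameters. These are data of the kind used in Marchenko's 1D theorem \cite{Ma}, namely one number for each eigenvalue. The multidimensional theorem in \cite{NSU} uses a function on $\bO$ for each eigenvalue.

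\medskip\noindent\textbf{Example C (finitely many coefficients).} In \cite{CSN} the parameter is reconstructed from low-order coefficients of the transfer function at $s=0$. The next result bounds the ambiguity left by the first $n$ Taylor coefficients in our setting.

\begin{corollary}
For random profiles and every $k\in\mathbb N$ there exists $r$ such that the following holds with probability one. Let $\PP$ be an $r$-admissible set on which $\lambda\ge\lambda_0>0$. There exists $C$ such that, for all $n\ge1$ and $\Theta,\Theta'\in\PP$, if $\G_\Theta$ and $\G_{\Theta'}$ have the same first $n$ Taylor coefficients at $0$, then $\|\Theta-\Theta'\|_\infty\le Cn^{-k}$.
\end{corollary}

\begin{proof}
Let $s_0=\sqrt{\lambda_0}$ and $\Delta(s)=(\G_\Theta-\G_{\Theta'})(s^2-\lambda_0)$. By \eqref{eq:coerc} with $\lambda-\lambda_0\ge0$ in place of $\lambda$, the function $\Delta(s)/s$ is analytic and uniformly bounded for $\operatorname{Re}s\ge s_0/2$. It vanishes to order $n$ at $s_0$. The Blaschke factor of this half-plane at $s_0$ is $(s-s_0)/s$, so
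\[
 |\Delta(s)|\le C|s|\,(1-\lambda_0/|s|^2)^{n/2}\qquad\text{for }\operatorname{Re}s=s_0 .
\]
By Laplace inversion on this line, the outputs $Y$ of the parameters $(\theta,\lambda-\lambda_0)$ and $(\theta',\lambda'-\lambda_0)$ differ on $[0,T_\PP+1]$ by at most
\[
 C\int_{\operatorname{Re}s=s_0}|s|^{-p}e^{-n\lambda_0/(2|s|^2)}\,|\mathrm ds|\le Cn^{-(p-1)/2}.
\]
Now apply Theorem \ref{th:main} with $p=4k+1$ and $\alpha=\frac34$.
\end{proof}

\subsection{Limits of the main theorem}

Some condition on the profiles is necessary. If $\Omega$ is a ball and $b,c$ are constant, then rotating $\Theta$ does not change $\G_\Theta$. Theorem \ref{th:main} says that an arbitrarily small random perturbation of the profiles removes every ambiguity among smooth simple parameters.

For $r>2r_0$ the theorem gives the exponent $1-r_0/r$. No choice of profiles improves the order of this loss.

\begin{proposition}
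Let $b,c\in L^2(\bO)$ and $T>0$ be arbitrary, and let $\PP$ be an $r$-admissible set containing a ball of $H^r(\Omega)^2$. If \eqref{eq:stab} holds on $\PP$, then $\alpha\le1-1/(r+1)$.
\end{proposition}

\begin{proof}
Let $(\theta,\lambda)$ be the center of the ball. Put $q(x)=\sigma^r\chi((x-x_0)/\sigma)$, where $x_0\in\Omega$ and $\chi\ne0$ is a real test function. Then $\|q\|_{H^r}\le C\sigma^{d/2}$, so $(\theta,\lambda+q)\in\PP$ for small $\sigma$. Since $V\subset L^{2d/(d-1)}(\Omega)$, multiplication by $q$ maps $V$ to $V'$ with norm at most $C\|q\|_{L^d}\le C\sigma^{r+1}$. The proof of Lemma \ref{lm:forward} then shows that the two outputs differ by $O(\sigma^{r+1})$. Thus \eqref{eq:stab} gives $\sigma^r\le C\sigma^{\alpha(r+1)}$ for all small $\sigma$.
\end{proof}

\section{Conclusions}\label{sec6}

We have shown that one scalar input and one scalar output, acting through random boundary profiles, determine two sufficiently smooth spatially-varying coefficients of a simple medium in every dimension $d\ge2$. For the wave equation the determination takes finite time and is H\"older stable on admissible sets, with a loss in the exponent of optimal order. This stability yields a convergent adaptive algorithm for the exponentially stable damped equation.

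Several questions remain. The constant $r_0$ produced by the proof is very large, and we do not know the least smoothness needed for uniqueness. The constant in the stability estimate is not explicit, and a practical implementation of the algorithm would need a bound on it. We have not treated media that are not simple, or profiles confined to a small part of the boundary.

\appendix
\section{Proof of Lemma \ref{lm:packet}}

\emph{The wave packet.} Let $\gamma$ be the unit-speed geodesic with $\gamma(0)=\xi$ and $\gamma(L)=\zeta$, prolonged using (G1). Let $\mathsf d_0$ be a smooth defining function of $\Omega$, negative inside. By strict convexity, for a large constant $C_2$ the function $\mathsf d=\mathsf d_0+C_2\mathsf d_0^2$ satisfies $(\mathsf d\circ\gamma)''\ge1/C$ whenever $\gamma$ is in a fixed thin neighborhood of $\bO$. Since $\gamma([0,L])\subset\overline\Omega$ and its endpoints lie on $\bO$, Taylor's formula gives
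\begin{equation}\label{eq:away}
 \operatorname{dist}(\gamma(t),\bO)\ge h^2/C\qquad\text{if }t\in[-h,L+h],\quad|t|\ge h/2,\quad|t-L|\ge h/2 .
\end{equation}
For these $t$, the point $\gamma(t)$ is in $\Omega$ exactly when $0<t<L$.

Fix a small $t_*>0$ and let $\varphi(x)=L_\theta(\gamma(-t_*),x)-t_*$, the distance being taken in the extended domain. Near $\gamma([-h,L+h])$ we have $\theta|\nabla\varphi|^2=1$, and $\gamma$ is an integral curve of $X=\theta\nabla\varphi$. Let $\chi$ be a real test function with unit norm in $L^2(\R^d)$, and let $\psi$ solve
\[
 2\psi_t+2X\cdot\nabla\psi+(\nabla\cdot X)\psi=0,\qquad\psi(0,x)=h^{-3d/2}\chi\big((x-\xi)/h^3\big).
\]
Then $(\psi^2)_t+\nabla\cdot(\psi^2X)=0$, so $\int_{\R^d}\psi^2\dd x=1$. By the method of characteristics, $\psi(t)$ is supported within $Ch^3$ of $\gamma(t)$. Its space-time derivatives of order $k\le m+p+2$ are $O(h^{-3k})$ in $L^2(\R^d)$ and $O(h^{-3k-3d/2})$ pointwise.

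Put $W=\psi e^{\mathrm i\tau(t-\varphi)}$ and $P=\partial_t^2-\nabla\cdot\theta\nabla+\lambda$. The equations for $\varphi$ and $\psi$ give
\begin{equation}\label{eq:W}
 PW=e^{\mathrm i\tau(t-\varphi)}P\psi,\qquad W_t=-\nabla\cdot(XW)+\tfrac12(\nabla\cdot X)W .
\end{equation}
By \eqref{eq:away}, $W(t)$ vanishes near $\bO$ unless $|t|<h/2$ or $|t-L|<h/2$, and it vanishes in $\overline\Omega$ for $t\le-h/2$ and for $t\ge L+h/2$. Define
\[
 f=\theta\partial_\nu W\ \text{ for }|t|\le h,\qquad g=\theta\partial_\nu\overline W\ \text{ for }|t-L|\le h,
\]
and extend both by zero. They have the required supports. We have $h^{-3d/2}\le\tau^d$, and each derivative of $W$ costs a factor of at most $C\tau$. So the norms in the lemma are at most $C\tau^{d+m+p+2}\le\tau^N$.

\medskip\noindent\emph{The exact solutions.} Let $w$ solve $w_{tt}+A_\Theta w=Bf$ and vanish for $t\le-h$. Let $v$ solve $v_{tt}+A_\Theta v=Bg$ and vanish for $t\ge L+h$. At each time put
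\[
 [w]=\|w\|+\|w_t\|_{V'}+\tau^{-1}\big(\|w\|_V+\|w_t\|\big).
\]
On $[-h,L-h]$ the function $R=w-W$ has zero initial and Neumann data, and $PR=-e^{\mathrm i\tau(t-\varphi)}P\psi$. The energy estimate gives $\|R\|_V+\|R_t\|\le Ch^{-6}\le C\tau h$.

The primitive $S=\int_{-h}^tR\dd t'$ solves the same problem with the integrated source. One integration by parts in time bounds this source in $L^2(\Omega)$ by $C\tau^{-1}h^{-9}\le Ch$. Hence $\|S\|_V+\|S_t\|\le Ch$, and the equation gives $\|S_{tt}\|_{V'}\le Ch$. The same argument applies to $v$ with time reversed. Therefore
\begin{equation}\label{eq:approx}
 [w-W]\le Ch\ \text{ on }[-h,L-h],\qquad[v-\overline W]\le Ch\ \text{ on }[h,L+h].
\end{equation}
At $t=L/2$ the function $W$ is compactly supported in $\Omega$, so the second identity in \eqref{eq:W} shows that $[W]\le C$ at this time. The homogeneous equation propagates boundedly on $V\times L^2(\Omega)$ and on $L^2(\Omega)\times V'$. Hence $[w]\le C$ on $[L/2,L+h]$ and $[v]\le C$ on $[-h,L/2]$. Together with \eqref{eq:approx} this gives
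\begin{equation}\label{eq:bounded}
 \|w\|+\|v\|+\tau^{-1}\big(\|\nabla w\|+\|\nabla v\|\big)\le C\qquad\text{on }[-h,L+h].
\end{equation}

\medskip\noindent\emph{Proof of (i).} By \eqref{eq:duhamel}, $\Pi(\Theta)=\int\langle w,g\rangle\dd t$. The time derivative of $\int_\Omega(wv_t-w_tv)\dd x$ is $\langle w,g\rangle-\langle f,v\rangle$. Integrating it over $[L/2,L+h]$, where $f=0$, and using \eqref{eq:approx}, we get
\[
 \Pi(\Theta)=\int_\Omega(w_tv-wv_t)\dd x\Big|_{t=L/2}=2\mathrm i\tau+O(\tau h).
\]

\medskip\noindent\emph{Proof of (ii).} Let $w'$ be the solution with data $f$ for the parameter $\Theta'$. The packet $W$ does not involve $\lambda$, so \eqref{eq:approx} and \eqref{eq:bounded} also hold for the solution with parameter $(\theta,\lambda')$. By \eqref{eq:lip} and \eqref{eq:duhamel}, that solution differs from $w'$ in $V$ by at most $Ch\tau^N\|\theta-\theta'\|_\infty\le Ch$. Thus $w'$ satisfies \eqref{eq:bounded}, and
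\[
 \|w'-W\|+\tau^{-1}\|\nabla(w'-W)\|\le Ch\qquad\text{on }[-h,L-h].
\]
Testing the equation for $v$ with $w'$ and with $w$, and integrating by parts in time, gives
\[
 \Pi(\Theta)-\Pi(\Theta')=\int_{-h}^{L+h}\!\!\int_\Omega\big((\theta'-\theta)\nabla w'\cdot\nabla v+(\lambda'-\lambda)w'v\big)\dd x\dd t .
\]
Call the two terms $\tau^2E_1$ and $E_2$. By \eqref{eq:bounded}, $|E_i|\le C\|q_i\|_\infty$, and the times outside $[h,L-h]$ contribute $O(h\|q_i\|_\infty)$ to $E_i$. For $t\in[h,L-h]$ we use $\|\tau^{-1}\nabla W+\mathrm iW\nabla\varphi\|\le Ch$ and $|\nabla\varphi|^2=1/\theta$. The spatial integral in $E_i$ then equals
\[
 \int_\Omega q_i\psi^2\dd x+O(h\|q_i\|_\infty)=q_i(\gamma(t))+O(h\|q_i\|_{C^1}).
\]
Integration in $t$ proves (ii). \qed

\section{Proof of Lemma \ref{lm:ray}}

Let $n=\theta^{-1/2}$. For a continuous function $\Phi$ on $\bO\times\bO$ define
\[
 \mathcal M_\theta\Phi=\frac1{|\mathbb S^{d-1}|}\int_{\bO}\int_{\omega\cdot\nu<0}\Phi\big(\xi,\ex_\theta(\xi,\omega)\big)\,n(\xi)^{d-1}|\omega\cdot\nu|\dd\omega\dd S(\xi).
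\]
Santal\'o's formula \cite{PSU} states that $\mathcal M_\theta I_\theta q=\int_\Omega qn^d\dd x$. Let $\theta'$ also be simple and $n'=\theta'^{-1/2}$. The number $I_\theta(n'/n)(\xi,\zeta)$ is the length of the $\theta$-geodesic in the metric of $\theta'$, so it is at least $L_{\theta'}(\xi,\zeta)$. Taking $q=n'/n-1$ we obtain
\[
 \int_\Omega(n'-n)n^{d-1}\dd x\ge\mathcal M_\theta(L_{\theta'}-L_\theta).
\]
Adding the same inequality with the two media exchanged gives
\begin{equation}\label{eq:santalo}
 \int_\Omega(n'-n)(n'^{\,d-1}-n^{d-1})\dd x\le(\mathcal M_{\theta'}-\mathcal M_\theta)(L_{\theta'}-L_\theta).
\end{equation}
Since $d\ge2$, the left side is at least $\|n'-n\|^2/C$. This proves (i).

For (ii), first let $\|q\|_{C^6}=1$ and take $n'=n(1+\sigma q)$. The corresponding $\theta'$ is simple for $0\le\sigma\le\sigma_0$, with $\sigma_0$ uniform. By (G2), $S=L_{\theta'}^2(x,x')$ is bounded in $C^5$ as a function of $(\sigma,x,x')$. It vanishes to second order on the diagonal, and $S\ge|x-x'|^2/C$. So for $j\le2$ we have $|\partial_\sigma^jS|\le C|x-x'|^2$ and $|\nabla\partial_\sigma^jS|\le C|x-x'|$. It follows that $\partial_\sigma^2\sqrt S$ is uniformly bounded and Lipschitz in $(x,x')$. By the first variation formula and Taylor's formula,
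\[
 L_{\theta'}-L_\theta=\sigma I_\theta q+\sigma^2R_\sigma\qquad\text{on }\bO\times\bO,
\]
with $R_\sigma$ uniformly bounded and Lipschitz. By (G3), $|(\mathcal M_{\theta'}-\mathcal M_\theta)R_\sigma|\le C\sigma$. Hence \eqref{eq:santalo} yields
\[
 \sigma^2\|q\|^2\le C\big(\sigma\|I_\theta q\|_\infty+\sigma^3\big).
\]
Take $\sigma$ to be a small fixed multiple of $\|I_\theta q\|_\infty^{1/2}$, or let $\sigma\to0$ if $I_\theta q=0$. This gives $\|q\|^4\le C\|I_\theta q\|_\infty$. By homogeneity,
\[
 \|q\|^4\le C\|I_\theta q\|_\infty\|q\|_{C^6}^3\qquad\text{for all real }q\in C^6(\overline\Omega).
\]
If $q$ lies in a bounded subset of $H^r(\Omega)$, then Sobolev embedding and interpolation give $\|q\|_{C^6}\le C\|q\|_{H^{d+6}}\le C\|q\|^{1-(d+6)/r}$. Combining the last two inequalities we obtain $\|q\|_{C^6}^{1+\kappa}\le C\|I_\theta q\|_\infty$, which implies (ii). \qed

\end{document}
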